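# The Kullback–Leibler cost of distinct change points in coupled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensors whose signals are coupled Itô processes and begin at different unknown times. Detection delay is measured by the worst-case Kullback–Leibler divergence accumulated before the alarm, and the mean signal energy up to the first false alarm must be at least $\gamma$. Zhang, Hadjiliadis, Schäfer and Poor wrote down this criterion and then analyzed a simpler one, assuming proportional signal strengths. We treat the criterion itself, without proportionality. For nondegenerate ergodic couplings we prove that the optimal delay is
$$\log\gamma+(N-1)\log\log\gamma+\log\frac{\Theta}{(N-1)!}+o(1),$$
where $\Theta$ is a sum over the $N!$ orders in which the sensors can be reached. Two cases are considered. If the change points are unknown constants, a recursive mixture rule attains the optimum. If they may depend on the observations, $\Theta$ is larger or equal, and a corrected sum of cumulative sum (CUSUM) statistics attains the optimum. In both cases the minimum of $N$ CUSUM rules has asymptotically at least $N$ times the optimal delay.

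## 1. Introduction

We study the quickest detection of a disturbance that reaches the $N$ sensors of a system one after another. Neither the arrival times nor their order are known, and the signal at each sensor may depend on what all the sensors have recorded. A fault spreading through a vibrating structure is a typical example. Since each newly affected location adds to the damage, it is natural to charge the detector for the total signal energy that has passed before the alarm.

Zhang, Hadjiliadis, Schäfer and Poor [13] modeled such systems by Itô processes. They observed that this total energy is a Kullback–Leibler divergence, and introduced the corresponding worst-case criterion $\mathcal J$, in the spirit of Lorden [8] and Moustakides [10]. They then bounded $\mathcal J$ by $N$ times a simpler criterion, which counts the energy of one signal from the first change onward. Assuming that the drifts are proportional, they proved that the minimum of $N$ CUSUM rules (the $N$-CUSUM rule) is within a constant of optimal for the simpler criterion. Companion results cover independent [5] and correlated [14] Brownian sensors. The problem for $\mathcal J$ itself was left unsolved.

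More is known when all affected sensors change together. For independent sensors, Mei [9] proved first-order optimality of the sum of the local CUSUM statistics. Fellouris and Sokolov [4] constructed rules whose excess delay is bounded for every affected subset, a property that the sum lacks; see also the survey [6]. For changes that unfold in stages of unknown length, first-order optimal rules are given in [15, 16]. To our knowledge, not even the second-order term of the minimax divergence has been determined for distinct change points, including for independent Brownian sensors.

In this paper we determine the optimal value of $\mathcal J$ up to a vanishing error, and construct a rule that attains it. Each change point after the first costs $\log\log\gamma$, twice the cost of a regular unknown parameter [6, §3.1]. The coupling enters only through the constant term. If the change points may be stopping times, as in [11], we find the optimal value up to a vanishing error as well, and a slight correction of Mei's rule attains it. This second result covers every system considered in [13]. We also show that some balance between the sensors is needed: unrestricted feedback can multiply the optimal delay by $N$.

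Two devices are taken from Moustakides [10]: the Itô identity for the delay of a CUSUM statistic, and the weighting of the first change point by the running minimum of the log-likelihood ratio (see also [1]). The lower bound is related to the redundancy of Bayes mixtures [2]. The entropy constants come from the local likelihood ratio of change-point estimation [7].

In §2 we formulate the problem. In §3 we define the two rules and bound their delays, and in §4 we analyze their false alarms. In §5 we prove the matching lower bound and the main theorems. Proofs of lemmas are in the appendix. Throughout, $N\ge2$ is fixed, $[N]=\{1,\dots,N\}$ and $g(x)=e^x-x-1$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Mathematical formulation

Let $\omega=(\omega_1,\dots,\omega_N)$ be the coordinate process on $C(\mathbb R_+)^N$, with right-continuous filtration $\{\mathcal B_t\}$ and Wiener measure $P_\infty$. The observations satisfy
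$$d\omega_i(t)=\mathbf 1_{\{t>\tau_i\}}\,\alpha_i(t;\omega)\,dt+dw_i(t),$$
where the $w_i$ are independent Brownian motions. Each drift $\alpha_i$ is a known predictable functional of all $N$ paths. Put
$$A_i(t)=\tfrac12\int_0^t\alpha_i^2\,ds,\qquad u_i(t)=\int_0^t\alpha_i\,d\omega_i-A_i(t),\qquad L_i(t)=-\inf_{s\le t}u_i(s).$$
Then $y_i=u_i+L_i$ is the CUSUM statistic of sensor $i$. A subscript $S\subset[N]$ on $A$, $u$ or $y$ denotes the sum over $i\in S$. We write $A=A_{[N]}$ and $Y=y_{[N]}$.

For a vector $\tau$ of stopping times with values in $[0,\infty]$, let $\tilde\tau=\min_i\tau_i$ and
$$U_\tau(t)=\sum_i[u_i(t)-u_i(t\wedge\tau_i)],\qquad D_\tau(t)=\sum_i[A_i(t)-A_i(t\wedge\tau_i)].$$
The law $P_\tau$ of the observations has density $e^{U_\tau(t)}$ with respect to $P_\infty$ on $\mathcal B_t$. Under $P_\tau$,
$$du_i=dM_i\pm dA_i,\tag{2.1}$$
with the minus sign before $\tau_i$ and the plus sign after it. The $M_i$ are orthogonal continuous local martingales with $\langle M_i\rangle=2A_i$. Thus $U_\tau-D_\tau$ is a local martingale, and the mean of $D_\tau(T)$ is the Kullback–Leibler divergence at time $T$. We write $P_S$ for the law in which the sensors in $S$ change at time $0$ and the others never change.

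The criterion of [13, §2] is
$$\mathcal J(T)=\sup_{\tau}\ \operatorname*{ess\,sup}\ E_\tau\{D_\tau(T)\mid\mathcal B_{\tilde\tau}\},\tag{2.2}$$
where $\tau$ ranges over deterministic vectors with $\tilde\tau<\infty$. We define $\mathcal J^+(T)\ge\mathcal J(T)$ by the same formula, with $\tau$ ranging over all vectors of stopping times and the essential supremum taken on $\{\tilde\tau<\infty\}$. We call the two cases *deterministic* and *adaptive*. With $\mathbb B_\gamma=\{T:E_\infty A(T)\ge\gamma\}$, the optimal delays are
$$\mathcal V(\gamma)=\inf_{T\in\mathbb B_\gamma}\mathcal J(T),\qquad \mathcal V^+(\gamma)=\inf_{T\in\mathbb B_\gamma}\mathcal J^+(T).$$
When the drifts are constant and equal, $D_\tau(T)$ is proportional to $\sum_i(T-\tau_i)^+$, and the constraint is the usual one on $E_\infty T$.

In place of proportionality we use the following conditions.

**Assumption 1.** There are constants such that $0<a_*\le\alpha_i^2/2\le a^*<\infty$ for all $i$.

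**Assumption 2.** For every $S\subset[N]$ and $j\in[N]$ there is a constant $a_j(S)$ such that
$$n^{-1}E_S\{A_j(\sigma+n)-A_j(\sigma)\mid\mathcal B_\sigma\}\to a_j(S)\qquad(n\to\infty),$$
uniformly in $\omega$ and in the bounded stopping time $\sigma$.

The third condition is needed only in the deterministic case. Let
$$\xi_j(t;r,K)=\log\int_{-r}^{K}e^{u_j(t)-u_j(t+v)}\,dv .$$

**Assumption 3.** For every nonempty $S$ and $j\notin S$ there is a constant $\eta_j(S)$ with the following property. Suppose that the sensors in $S$ have changed by a bounded stopping time $\sigma$, that $\tau_j=\sigma+K$, and that no other sensor changes before $\sigma+2K$. Then
$$E_\tau\{\xi_j(\tau_j;K,K)\mid\mathcal B_\sigma\}\to\eta_j(S)\qquad(K\to\infty),$$
uniformly in $\omega$ and $\sigma$.

One may think of $\eta_j(S)$ as the entropy of the posterior law of $\tau_j$ under a flat prior. Define
$$I(S)=\sum_{i\in S}a_i(S),\qquad p_i=\frac{a_i(\emptyset)}{\sum_ja_j(\emptyset)},\qquad \kappa_j(S)=e^{-\eta_j(S)},\qquad \kappa_j^+(S)=\frac{a_j(S)}{e}.$$
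For a permutation $\pi$ of $[N]$, write $S_k=\{\pi_1,\dots,\pi_k\}$. The constant that describes the coupling is
$$\Theta=\sum_\pi\frac{p_{\pi_1}}{e}\prod_{k=1}^{N-1}\frac{\kappa_{\pi_{k+1}}(S_k)}{I(S_k)}.\tag{2.3}$$
We define $\Theta^+$ in the same way, with $\kappa^+$ in place of $\kappa$.

**Lemma 2.1.**

1. If Assumption 1 holds and each $\alpha_i(t)$ is a fixed measurable functional of the increments of $\omega$ over $[t-r,t]$, for some $r>0$, then Assumptions 2 and 3 hold.
2. If $a_j(S)$ does not depend on $S$, then $\Theta^+=e^{-N}$.
3. If the drifts are nonzero constants, then $\Theta=e^{-N-(N-1)C_E}$, where $C_E$ is Euler's constant.

For a simple coupled example, take $N=2$, $\alpha_1=1$ and $\alpha_2(t)=F(\omega_1(t)-\omega_1(t-1))$. With $\zeta$ standard normal,
$$\Theta^+=e^{-2}\,\frac{1+E F(\zeta+1)^2}{1+EF(\zeta)^2}.$$
This can be arbitrarily large or small. It exceeds the uncoupled value $e^{-2}$ exactly when a change in the first sensor strengthens the second signal on average.

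## 3. The stopping rules $T_d^+$ and $T_d$

For adaptive change points we use the corrected sum
$$T_d^+=\inf\Big\{t:\ \sum_{i=1}^N\big(y_i(t)-1+e^{-y_i(t)}\big)\ge d\Big\}.$$
The summands are $g(-y_i(t))$. The delay of this rule is controlled for every coupling.

**Proposition 3.1.** *If $\sum_ig(-y_i)\le d$ on $[0,T]$, then $\mathcal J^+(T)\le d$.*

*Proof.* The function $G(y)=g(-y)$ satisfies $G\ge0$, $G'(0)=0$ and $G'+G''=1$. Since $L_i$ increases only when $y_i=0$, Itô's formula and (2.1) show that $G(y_i)-A_i$ is a local martingale after $\tau_i$. Let $T'\le T$ be bounded, with $A(T')$ bounded. Then
$$E_\tau\{D_\tau(T')\mid\mathcal B_{\tilde\tau}\}=\sum_iE_\tau\{G(y_i(T'))-G(y_i(T'\wedge\tau_i))\mid\mathcal B_{\tilde\tau}\}\le d.$$
Now let $T'\uparrow T$. ∎

For deterministic change points it is better to maximize over the first change point and average over the later ones. Let $X_{\{i\}}=e^{y_i-1}$, and for $|S|\ge2$ solve
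$$dX_S=X_S\sum_{i\in S}\alpha_i\,d\omega_i+\sum_{j\in S}\kappa_j(S\setminus j)\,X_{S\setminus j}\,dt,\qquad X_S(0)=0.\tag{3.1}$$
Let $d\bar L_i$ be the measure $dL_i$ plus a unit atom at $0$. Then $e^{y_i(t)}=\int_{[0,t]}e^{u_i(t)-u_i(s)}d\bar L_i(s)$, and therefore
$$X_{[N]}(t)=\sum_\pi w_\pi\int_{0\le s_1<\dots<s_N<t}\exp\Big(\sum_k[u_{\pi_k}(t)-u_{\pi_k}(s_k)]\Big)\,d\bar L_{\pi_1}(s_1)\,ds_2\cdots ds_N,\tag{3.2}$$
where $w_\pi=\exp\big(-1-\sum_{k=1}^{N-1}\eta_{\pi_{k+1}}(S_k)\big)$.

We also need a statistic for scenarios in which one change is missing or two changes nearly coincide. Let $\hat y_{ij}\le y_i+y_j$ be the CUSUM statistic of $u_i+u_j$, and put
$$Y^\circ=\max\Big\{\max_j\,y_{[N]\setminus j},\ \max_{i\ne j}\big(\hat y_{ij}+y_{[N]\setminus\{i,j\}}\big)\Big\}.$$
The second rule is
$$T_d=\inf\Big\{t:\ X_{[N]}(t)\ge e^d\ \text{ or }\ Y^\circ(t)\ge d-\tfrac12\log d\ \text{ or }\ Y(t)\ge d+\sqrt d\Big\}.$$

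**Lemma 3.2.** *Let Assumption 1 hold and let $\sigma$ be a finite stopping time. The following hold under $P_\tau$, conditionally on $\mathcal B_\sigma$.*

1. *Suppose $\tau_j\le\sigma$. Then $\sup_{v\ge0}[u_j(\sigma)-u_j(\sigma+v)]$ is standard exponential, and the supremum over $v\le K$ has mean at least $1-Ce^{-cK}$. The event $u_j(\sigma+t)-u_j(\sigma)\le b$ has probability at most $e^{b/2-a_*t/4}$.*
2. *Suppose $\tau_j=\sigma+r$, with constants $r\ge K\ge1$. Then $\xi_j(\tau_j;K,K)$ and $\xi_j(\tau_j;r,\infty)$ have second moments at most $C$. Their difference has mean absolute value at most $Ce^{-cK}$.*

**Proposition 3.3.** *Under Assumptions 1–3, $\mathcal J(T_d)\le d+o(1)$ as $d\to\infty$.*

*Proof.* Write $T=T_d$. Order the deterministic change points as $t_k=\tau_{\pi_k}$, with $t_1\le\dots\le t_N$. All expectations below are under $P_\tau$, conditional on $\mathcal B_{t_1}$, and on the event $\{T>t_1\}$. Since $Y\le d+\sqrt d$ up to $T$, Lemma 3.2(1) shows that $T-t_1$ has finite mean. Hence $ED_\tau(T)=EU_\tau(T)$. Fix $K\ge1$, and note that $u_i(t)-u_i(t\wedge s)\le y_i(t)$ for all $s$.

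If $t_N=\infty$, then $U_\tau(T)\le Y^\circ(T)\le d$.

Suppose next that $t_N<\infty$ and $t_{k+1}-t_k\le2K$ for some $k$. Moving $t_{k+1}$ back to $t_k$ changes $U_\tau$ by at most $R=\sup_{v\le2K}|u_{\pi_{k+1}}(t_k+v)-u_{\pi_{k+1}}(t_k)|$. Therefore
$$EU_\tau(T)\le EY^\circ(T)+ER\le d-\tfrac12\log d+C_K.$$

Finally, suppose that $t_N<\infty$ and all gaps exceed $2K$. In (3.2), keep only the true order $\pi$, with $s_1\le t_1+K$ and $|s_k-t_k|\le K$ for $k\ge2$. The integral factorizes, and for $t\ge t_N+K$ we obtain $\log X_{[N]}(t)\ge U_\tau(t)+\Xi$, where
$$\Xi=\sup_{v\le K}[u_{\pi_1}(t_1)-u_{\pi_1}(t_1+v)]-1+\sum_{k=2}^N\big[\xi_{\pi_k}(t_k;K,K)-\eta_{\pi_k}(S_{k-1})\big].$$
By Lemma 3.2 and Assumption 3, $E\Xi^2\le C$ and $E\Xi\ge-\varepsilon_K$. Here $\varepsilon_K\to0$ as $K\to\infty$, uniformly in $\tau$ and the history.

On $\{T\ge t_N+K\}$ we thus have $U_\tau(T)\le d-\Xi$. On the complementary event $U_\tau(T)\le Y^\circ(T)+R'$, where $R'=\sup_{v\le K}|u_{\pi_N}(t_N+v)-u_{\pi_N}(t_N)|$. In either case
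$$U_\tau(T)\le d-\Xi+\big(R'+\Xi-\tfrac12\log d\big)^+ .$$
Hence $EU_\tau(T)\le d+\varepsilon_K+C_K/\log d$. Let $d\to\infty$ and then $K\to\infty$. ∎

## 4. Asymptotic analysis

In this section we estimate the false alarm measure of the two rules. The arguments in this section and in Proposition 5.1 use only the martingale structure (2.1) and the densities $e^{U_\tau}$. They therefore remain valid if two sensors are merged into one, or if time is changed.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

1. *Let $\sigma$ be a finite stopping time. Under $P_S$, given $\mathcal B_\sigma$, with probability at least $1-Ce^{-cn}$ we have for all $j$ and all $t\le n$*
$$|A_j(\sigma+t)-A_j(\sigma)-a_j(S)t|\le\varepsilon n,\qquad|u_j(\sigma+t)-u_j(\sigma)\mp a_j(S)t|\le\varepsilon n.$$
*The upper sign applies when $j\in S$. The constants depend on $\varepsilon$ but not on $\sigma$.*
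2. *For every bounded stopping time $T$, $\ |E_\infty A_i(T)-p_iE_\infty A(T)|\le\varepsilon E_\infty A(T)+C_\varepsilon$.*

We treat the statistics $X_S$ and $X_S^+=e^{y_S-|S|}$ together. Put $\mu_{j,S}(t)=\kappa_j(S)t$ in the first case and $\mu_{j,S}=L_j/e$ in the second, and omit the superscript $+$ on $X$, $\kappa$ and $\Theta$. By (3.1), or by Itô's formula,
$$X_S(t)=\int_{[0,t]}e^{u_S(t)-u_S(s)}\,dH_S(s).\tag{4.1}$$
Here $dH_{\{i\}}=d\bar L_i/e$. For $|S|\ge2$, the measure $dH_S$ has an atom $X_S(0)\le1$ at zero, and is otherwise equal to $\sum_{j\in S}X_{S\setminus j}\,d\mu_{j,S\setminus j}$. Let $\varphi_n(x)=(b-x)^n/n!$.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold, let $S\ne\emptyset$ and $j\notin S$, and fix $n\ge0$. Let $\sigma\le T$ be bounded stopping times with $Y\le b$ on $[0,T]$. Then, as $b\to\infty$,*
$$E_S\Big\{\int_\sigma^T\varphi_n(y_S)\,d\mu_{j,S}\ \Big|\ \mathcal B_\sigma\Big\}\le\frac{\kappa_j(S)}{I(S)}\,\varphi_{n+1}(y_S(\sigma))+o(b^{n+1}),$$
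*uniformly in $\sigma$, $T$ and $\omega$. Under Assumption 1 alone, $E_S\{L_j(T)-L_j(\sigma)\mid\mathcal B_\sigma\}\le Cb$ for $b\ge1$.*

Define $\Theta(\{i\})=p_i/e$ and
$$\Theta(S)=\sum_{j\in S}\Theta(S\setminus j)\,\frac{\kappa_j(S\setminus j)}{I(S\setminus j)},$$
so that $\Theta([N])=\Theta$.

**Proposition 4.3.** *Let Assumptions 1 and 2 hold, together with Assumption 3 in the deterministic case. Let $T$ be a finite stopping time with $Y\le b$ on $[0,T]$, and put $\Phi=E_\infty A(T)+b^2$. Then, uniformly in $T$ as $b\to\infty$,*
$$E_\infty X_S(T)\le(\Theta(S)+o(1))\,\frac{b^{|S|-1}}{(|S|-1)!}\,\Phi .$$
*Under Assumption 1 alone, $E_\infty e^{y_S(T)}\le Cb^{|S|-1}\Phi$.*

*Proof.* By Fatou's lemma we may assume that $T$ is bounded. Put
$$q_n(S)=E_\infty\int_{[0,T]}\varphi_n(y_S)\,dH_S .$$
Since $e^{u_S}$ is a $P_\infty$-martingale, (4.1) gives $E_\infty X_S(T)=q_0(S)$.

For $j\notin S$, Fubini's theorem gives
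$$E_\infty\int_0^TX_S\,\varphi_n(y_S)\,d\mu_{j,S}=E_\infty\int_{[0,T]}\Big[\int_s^Te^{u_S(t)-u_S(s)}\varphi_n(y_S(t))\,d\mu_{j,S}(t)\Big]dH_S(s).$$
Write the outer integral as an integral over $\ell$, evaluated at the stopping times $\sigma_\ell=\inf\{t:H_S(t)>\ell\}$. Given $\mathcal B_{\sigma_\ell}$, the exponential factor changes $P_\infty$ into $P_S$, so Lemma 4.2 applies to the bracket. We also have $\varphi_n(y_S)\le\varphi_n(y_{S\setminus j})$ on $[0,T]$. For $|S|\ge2$ it follows that
$$q_n(S)\le b^n+\sum_{j\in S}\Big[\frac{\kappa_j(S\setminus j)}{I(S\setminus j)}\,q_{n+1}(S\setminus j)+o(b^{n+1})\,q_0(S\setminus j)\Big].\tag{4.2}$$

For a single sensor,
$$E_\infty L_i(T)=E_\infty A_i(T)+E_\infty y_i(T).\tag{4.3}$$
Lemma 4.1(2) then gives $q_n(\{i\})\le(\Theta(\{i\})+o(1))\,\Phi\, b^n/n!$. Induction on $|S|$ in (4.2) yields, for every fixed $n$,
$$q_n(S)\le(\Theta(S)+o(1))\,\frac{b^{n+|S|-1}}{(n+|S|-1)!}\,\Phi .$$
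Take $n=0$.

Under Assumption 1 alone, the same argument with the last assertion of Lemma 4.2 gives $q_0(S)\le1+Cb\sum_{j\in S}q_0(S\setminus j)$ and $q_0(\{i\})\le C\Phi$. This proves the second claim. ∎

**Proposition 4.4.** *As $d\to\infty$,*
$$E_\infty A(T_d^+)\ge(1-o(1))\frac{(N-1)!\,e^d}{\Theta^+d^{N-1}},\qquad E_\infty A(T_d)\ge(1-o(1))\frac{(N-1)!\,e^d}{\Theta\, d^{N-1}}.$$
*The first bound holds under Assumptions 1 and 2, and the second under Assumptions 1–3.*

*Proof.* We may assume that the left sides are finite, so that the rules are $P_\infty$-a.s. finite.

Up to $T_d^+$ we have $Y\le b:=d+N$. At time $T_d^+$,
$$e^d=e^{Y-N}\exp\Big(\sum_ie^{-y_i}\Big)\le X^+_{[N]}+\sum_ie^{y_{[N]\setminus i}},$$
because $e^x\le1+e^Nx$ on $[0,N]$. By Proposition 4.3, the last sum has mean $O(b^{N-2})\Phi$.

Up to $T_d$ we have $Y\le b:=d+\sqrt d$. At time $T_d$,
$$e^d\le X_{[N]}+\sqrt d\,e^{Y^\circ}+e^{-\sqrt d}e^{Y}.$$
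Each statistic in the definition of $Y^\circ$ is the sum of the CUSUM statistics of a system with $N-1$ sensors, obtained by deleting one sensor or merging two. Hence $e^{Y^\circ}$ has mean $O(b^{N-2})\Phi$, while $e^Y$ has mean $O(b^{N-1})\Phi$.

In both cases, taking expectations gives $e^d\le(\Theta+o(1))\,d^{N-1}\Phi/(N-1)!$, with the appropriate $\Theta$. The term $b^2$ in $\Phi$ is negligible. ∎

## 5. Asymptotic optimality

We now prove a lower bound for all stopping rules and compare it with the preceding estimates. Write
$$v(\gamma,\Theta)=\log\gamma+(N-1)\log\log\gamma+\log\frac{\Theta}{(N-1)!}.$$

**Proposition 5.1.** *Under Assumptions 1 and 2, $\mathcal V^+(\gamma)\ge v(\gamma,\Theta^+)-o(1)$. Under Assumptions 1–3, $\mathcal V(\gamma)\ge v(\gamma,\Theta)-o(1)$.*

*Proof.* We again treat the two cases together. Let $b=\log\gamma$, and let $J$ be the delay of a rule $T\in\mathbb B_\gamma$ under the relevant criterion. We may assume $J\le2b$. Truncating $T$ does not increase its delay, so we may also assume that $T$ is bounded and $E_\infty A(T)\ge\gamma-1$. Fix $\delta\in(0,1/N)$. All estimates below are uniform in $T$.

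*Step 1: a prior on scenarios.* Take an order $\pi$, a number $\ell\ge0$, and a point $x$ in
$$\Delta=\Big\{x\in\mathbb R^{N-1}:\ x_k\ge\delta b\ \text{ for all }k,\quad \sum_kx_k\le(1-\delta)b\Big\}.$$
Define change points $\tau_{\pi_k}=t_k$ as follows. The first is $t_1=\inf\{t:1+L_{\pi_1}(t)>\ell\}$. In the deterministic case, put
$$z_k=\frac{x_k}{I(S_k)},\qquad t_{k+1}=t_k+z_k,$$
and let $w_\pi$ be as in (3.2). In the adaptive case, put $w_\pi=e^{-N}$ and
$$z_k=\frac{a_{\pi_{k+1}}(S_k)\,x_k}{I(S_k)},\qquad t_{k+1}=\inf\{t\ge t_k:\ u_{\pi_{k+1}}(t_k)-u_{\pi_{k+1}}(t)>z_k\}.$$
Give the scenario $\vartheta=(\pi,\ell,z)$ the measure $\nu=w_\pi\,d\ell\,dz$, restricted to $x\in\Delta$. In both cases
$$w_\pi\,dz=e^{-1}\prod_{k=1}^{N-1}\frac{\kappa_{\pi_{k+1}}(S_k)}{I(S_k)}\,dx.$$

Define a probability measure on pairs $(\omega,\vartheta)$ by
$$Q(d\omega,d\vartheta)=m^{-1}\,\mathbf 1_{\{t_1<T\}}\,P_{\tau(\vartheta)}(d\omega)\,\nu(d\vartheta),$$
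where $m$ is the normalizing constant. The measures $P_\tau$ and $P_\infty$ agree on $\mathcal B_{t_1}$, and $\int\mathbf 1_{\{t_1<T\}}d\ell\ge L_{\pi_1}(T)$. By (4.3), Lemma 4.1(2) and the formula for the volume of a simplex,
$$m\ge(1-o(1))\,(1-N\delta)^{N-1}\,\Theta\,\gamma\,\frac{b^{N-1}}{(N-1)!}.\tag{5.1}$$

We claim that
$$E_QU_\tau(T)=E_QD_\tau(T)\le J.\tag{5.2}$$
The equality is optional stopping. In the adaptive case the inequality follows from the definition of $\mathcal J^+$.

In the deterministic case the lags $t_k-t_1$ are constants, but $t_1$ is a stopping time, which we may truncate at the bound of $T$. Approximate it from above by stopping times with finitely many values, and let $\tau^n$ be the resulting vectors, with the same lags. For $B\in\mathcal B_{t_1}$, the definition (2.2) gives
$$E_\infty\{e^{U_{\tau^n}(T)}D_{\tau^n}(T);B\}\le J\,P_\infty(B).$$
Fatou's lemma gives the same bound for $\tau$. Taking $B=\{t_1<T\}$ and integrating over $\vartheta$ proves (5.2).

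Put $W=\log m-U_\tau(T)$. By (5.1) and (5.2), it suffices to show that $E_QW\le o(1)$ and then let $\delta\downarrow0$.

*Step 2: the cost of locating the changes.* For $k=1$, and for every $k$ in the adaptive case, let
$$V_k=\sup_{t\ge t_k}\,[u_{\pi_k}(t_k)-u_{\pi_k}(t)].$$
For $k\ge2$ in the deterministic case, let $V_k=\xi_{\pi_k}(t_k;t_k-t_{k-1},\infty)$. Put $V=\log w_\pi+\sum_kV_k$. In the deterministic case all gaps are at least $c\delta b$. Lemma 3.2, with Assumption 3 in that case, therefore gives
$$E_QV\le o(1),\qquad E_QV^2\le C.\tag{5.3}$$
Moreover, $V_1$ is standard exponential under $Q$.

On $\{t_k\le T\}$, let $\hat V_k\le V_k$ be obtained by cutting off the supremum or the integral at time $T$. Fix $\omega$ and $\pi$. Since $\hat V_1=L_{\pi_1}(T)-(\ell-1)^+$, we have
$$\int_0^\infty\mathbf 1_{\{t_1<T\}}e^{-\hat V_1}d\ell\le1.$$
Similarly, for fixed $t_k$,
$$\int_0^\infty\mathbf 1_{\{t_{k+1}\le T\}}e^{-\hat V_{k+1}}dz_k\le1.$$
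Indeed, in the deterministic case the integrand is $e^{-u_{\pi_{k+1}}}$, normalized to be a probability density on $[t_k,T]$. In the adaptive case it is at most $e^{z_k-L'}\mathbf 1_{\{z_k\le L'\}}$, where $L'=\sup_{t_k\le t\le T}[u_{\pi_{k+1}}(t_k)-u_{\pi_{k+1}}(t)]$. Integrating successively, we find that for every $\omega$ and $\pi$,
$$\int\mathbf 1_{\{t_1<T,\ t_N\le T\}}\,e^{-\sum_k\hat V_k}\,d\ell\,dz\le1.\tag{5.4}$$

If $F(\omega,\vartheta)\ge0$ is $\mathcal B_T$-measurable for each $\vartheta$, then a change of measure gives
$$E_Q\{e^WF\}=E_\infty\int\mathbf 1_{\{t_1<T\}}F\,d\nu .\tag{5.5}$$
Applying this with the truncated variables yields
$$E_Qe^{W-V_1}\le Cb^{N-1},\qquad E_Q\{e^{W-V};\,t_N\le T\}\le N!.\tag{5.6}$$

*Step 3: the data determine the order.* Let $\lambda=\delta b/(2\max_SI(S))$. Let $G$ be the event on which:

- $t_N\le T$, and all gaps $t_{k+1}-t_k$ are at least $\lambda$;
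- for each $k$, the increment of $u_{\pi_k}$ is negative over every interval of length $\lambda$ in $[t_1,t_k]$, and positive over every such interval in $[t_k,T]$.

For a given $\omega$, all scenarios in $G$ have the same order. To see this, suppose that $i$ precedes $j$ in a scenario $\tau$ and that $j$ precedes $i$ in a scenario $\tau'$. By symmetry, assume $\tau_i\le\tau'_j$. The interval $[\tau_j',\tau_j'+\lambda]$ lies in $[\tau_i,T]$, so the increment of $u_i$ over it is positive. It also lies in $[t_1',\tau_i']$, so that increment is negative, a contradiction.

Thus only one order contributes to (5.5) on $G$, and (5.4) gives
$$E_Q\{e^{W-V};\,G\}\le1.\tag{5.7}$$

*Step 4: $G$ is likely.* Fix $R<\infty$ and a sufficiently small $\varepsilon>0$. Apply Lemma 4.1(1) successively at $t_1,\dots,t_N$, noting that between $t_k$ and $t_{k+1}$ the system evolves as under $P_{S_k}$. Outside an event of $Q$-probability at most $Ce^{-cb}$, the following hold:

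- $|t_{k+1}-t_k-x_k/I(S_k)|\le\varepsilon b$ for all $k$;
- $\sup_{t\le t_N}U_\tau(t)\le(1-\delta/2)b$;
- on $[t_1,t_1+Rb]$, each $u_{\pi_k}$ is within $\varepsilon b$ of a continuous piecewise linear function, whose slope is at most $-a_*$ before $t_k$ and at least $a_*$ after $t_k$.

For large $\gamma$ we have $\log m\ge b$. Hence, outside the exceptional event, $T<t_N$ implies $W\ge\delta b/2$. By (5.6),
$$Q(W\ge\delta b/2)\le Q(V_1\ge\delta b/4)+Q(W-V_1\ge\delta b/4)\le Cb^{N-1}e^{-\delta b/4}.$$
It follows that
$$Q(T<t_N)\le Ce^{-cb}.\tag{5.8}$$
Since $D_\tau(T)\ge a_*(T-t_1)$, (5.2) gives $Q(T-t_1>Rb)\le2/(a_*R)$. If $\varepsilon$ is small compared with $a_*\lambda/b$, the three properties above imply $G$ whenever $t_N\le T\le t_1+Rb$. As $R$ is arbitrary, $Q(G)\to1$.

*Step 5: conclusion.* We split $E_Q(W-V)$ over three events.

By (5.3) and the first bound in (5.6), $(W-V)^+$ has second moment $O(\log^2b)$. By (5.8) and the Cauchy–Schwarz inequality, the event $\{T<t_N\}$ contributes at most $o(1)$.

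By the second bound in (5.6) and the inequality $(x^+)^2\le2e^x$, the event $\{t_N\le T\}\setminus G$ contributes at most $(2\,N!\,Q(G^c))^{1/2}=o(1)$.

By (5.7) and the inequality $x\le e^x-1$, the event $G$ contributes at most $1-Q(G)=o(1)$.

Hence $E_QW\le E_QV+o(1)\le o(1)$. ∎

### 5.1. Deterministic change points

We can now solve the problem for the criterion $\mathcal J$ of [13].

**Theorem 5.2.** *Under Assumptions 1–3, as $\gamma\to\infty$,*
$$\mathcal V(\gamma)=\log\gamma+(N-1)\log\log\gamma+\log\frac{\Theta}{(N-1)!}+o(1).$$
*There is a threshold $d=v(\gamma,\Theta)+o(1)$ such that $T_d\in\mathbb B_\gamma$ and $\mathcal J(T_d)-\mathcal V(\gamma)\to0$.*

*Proof.* By Proposition 4.4, $T_d\in\mathbb B_\gamma$ for some $d=v(\gamma,\Theta)+o(1)$. Propositions 3.3 and 5.1 then give
$$v(\gamma,\Theta)-o(1)\le\mathcal V(\gamma)\le\mathcal J(T_d)\le v(\gamma,\Theta)+o(1).\qquad∎$$

**Remark.** For independent Brownian sensors with arbitrary nonzero drifts, Lemma 2.1 gives
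$$\mathcal V(\gamma)=\log\gamma+(N-1)\log\log\gamma-\log(N-1)!-N-(N-1)C_E+o(1).$$
The signal strengths do not appear.

### 5.2. Adaptive change points

**Theorem 5.3.** *Under Assumptions 1 and 2, $\mathcal V^+(\gamma)=v(\gamma,\Theta^+)+o(1)$. There is a threshold $d=v(\gamma,\Theta^+)+o(1)$ such that $T_d^+\in\mathbb B_\gamma$ and $\mathcal J^+(T_d^+)-\mathcal V^+(\gamma)\to0$.*

*Proof.* Combine Propositions 3.1, 4.4 and 5.1 as above. ∎

A change of time extends this result to all the systems of [13], including those with unbounded linear drifts.

**Corollary 5.4.** *Suppose that $A_i=c_i^{-2}A_1$ for nonzero constants $c_i$, that Novikov's condition holds on bounded intervals, and that $A_1(\infty)=\infty$ a.s. Then the conclusions of Theorem 5.3 hold, with*
$$\mathcal V^+(\gamma)=\log\gamma+(N-1)\log\log\gamma-\log(N-1)!-N+o(1).$$

*Proof.* Let $\rho_t=\inf\{s:A_1(s)>t\}$. In the filtration $\{\mathcal B_{\rho_t}\}$, the processes $u_i(\rho_t)$ are continuous and satisfy (2.1) with $A_i(t)=c_i^{-2}t$. Assumptions 1 and 2 hold for this system, and $\Theta^+=e^{-N}$ by Lemma 2.1.

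A rule $T$ gives the rule $A_1(T)$ in the new time, with the same false alarm measure. Change points $\tau_i'$ in the new time give change points $\rho_{\tau_i'}$ in the old time, with the same loss and the same law. Hence Propositions 4.4 and 5.1 carry over. Proposition 3.1 applies directly. ∎

### 5.3. General couplings and the $N$-CUSUM rule

The first two terms of the expansion require no ergodicity.

**Theorem 5.5.** *Under Assumption 1 alone, both $\mathcal V(\gamma)$ and $\mathcal V^+(\gamma)$ equal*
$$\log\gamma+(N-1)\log\log\gamma+O(1).$$
*With a suitable threshold, the plain sum $T=\inf\{t:Y(t)\ge d\}$ is within $O(1)$ of optimal for both criteria.*

*Proof.* Since $g(-y)\le y$, Proposition 3.1 gives $\mathcal J^+(T)\le d$. Proposition 4.3 gives $e^d\le Cd^{N-1}(E_\infty A(T)+d^2)$. This proves the upper bound.

For the lower bound, repeat Steps 1 and 2 of the proof of Proposition 5.1 in the deterministic case. Take $w_\pi=1$ and lags $z\in[1,\delta b]^{N-1}$, where $\delta=1/(4N^2a^*)$. Since $A_i\ge a_*A/(Na^*)$, we have $m\ge c\gamma b^{N-1}$. The bounds (5.2) and (5.6) are unchanged, and $E_QV^2\le C$ by Lemma 3.2.

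Now $D_\tau(t_N)\le b/4$, so the exponential martingale inequality shows that $\sup_{t\le t_N}U_\tau(t)\le b/2$ outside an event of probability $e^{-cb}$. Then (5.8) follows as before. As in Step 5, the event $\{T<t_N\}$ contributes at most $o(1)$ to $E_Q(W-V)$. Its complement contributes at most $N!$, by (5.6). Hence $J\ge\log m-C$. ∎

Thus the excess of order $\log\log\gamma$ in the sum of CUSUM statistics, which is avoidable for simultaneous changes [4], is unavoidable for distinct ones.

We finish with the $N$-CUSUM rule $T_\hbar=\inf\{t:y_i(t)\ge h_i\text{ for some }i\}$ of [13].

**Theorem 5.6.**

1. *Under Assumptions 1 and 2, every $N$-CUSUM rule in $\mathbb B_\gamma$ satisfies $\mathcal J(T_\hbar)\ge(N-o(1))\log\gamma$.*
2. *The supremum of $\mathcal V^+(\gamma)$ over all systems with bounded drifts and $A(\infty)=\infty$ is $(N+o(1))\log\gamma$. The $N$-CUSUM rule with common threshold $h$, where $g(h)=\gamma$, achieves this bound in every such system.*

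*Proof.* Let $b=\log\gamma$. Itô's formula gives $E_\infty A_i(T_\hbar)=E_\infty g(y_i(T_\hbar))$.

(1) This identity and Assumption 1 force $h_i\ge b-C$ for every $i$. Fix $\varepsilon>0$. We choose change points so that all the statistics approach their thresholds together.

Start at a time $t^*$ with $N$ levels equal to $(1-\varepsilon)b$ and with $S=[N]$, and run time backward. Decrease the level of each $i\in S$ at rate $a_i(S)$. When a level reaches zero, remove that sensor from $S$ and call that time $\tau_i$. Finally, shift time so that $\tilde\tau=0$.

By Lemma 4.1(1), with $P_\tau$-probability tending to one, every $y_i$ stays within $\varepsilon b/2$ of its level on $[0,t^*]$, and $D_\tau(t^*)\ge N(1-2\varepsilon)b$. On this event $T_\hbar>t^*$ for large $\gamma$, which proves the claim.

(2) For the stated rule, $E_\infty A(T_\hbar)\ge g(h)=\gamma$. Proposition 3.1 gives $\mathcal J^+(T_\hbar)\le Ng(-h)=(N+o(1))b$.

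For the converse, put $h=b-\sqrt b$ and consider a system that runs in cycles of $N$ phases. In phase $k$ we set $\alpha_k=\sqrt2$ and all other drifts to zero. The phase ends when the CUSUM statistic of $u_k$, restarted at the beginning of the phase, reaches $h$. Then $A(t)=t$. Let $0=\rho_0<\rho_1<\cdots$ be the starting times of the cycles. Under $P_\infty$, each cycle has conditional mean length $Ng(h)$.

If $T\in\mathbb B_\gamma$, then $\gamma\le Ng(h)\sum_nP_\infty(T>\rho_n)$. Consequently there is an $n$ with
$$P_\infty(T\le\rho_{n+1}\mid T>\rho_n)\le2Ng(h)/\gamma\le2Ne^{-\sqrt b}.$$
Condition on $\{T>\rho_n\}$, and draw $\ell_1,\dots,\ell_N$ independently and uniformly from $[0,e^h/b]$. Let $\tau_k$ be the first time in phase $k$ of this cycle at which $u_k$ has fallen by $\ell_k$ since the phase began. Set $\tau_k=\infty$ if the phase ends first.

For the restarted statistics, $e^{y_k}-L_k$ is a martingale before the change. Hence $\tau_k=\infty$ has probability at most $(1+\ell_k)e^{-h}=o(1)$. After $\tau_k$, the phase lasts $(1+o(1))h$ in probability. Thus $D_\tau(\rho_{n+1})=(N+o(1))b$ in probability.

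Let $L'$ be the largest fall of $u_k$ from its initial value during the phase. The likelihood ratio of the phase is $e^{h-L'+\ell_k}$ if $\ell_k\le L'$, and $1$ otherwise. Its average over $\ell_k$ is at most $1+b$. Under the averaged law, the conditional probability of $\{T\le\rho_{n+1}\}$ is therefore at most $2N(1+b)^Ne^{-\sqrt b}=o(1)$. It follows that $\mathcal J^+(T)\ge(N-o(1))b$. ∎

## 6. Conclusion

We have determined the minimax Kullback–Leibler delay for distinct change points in a coupled system up to a vanishing error, and have given rules that attain it. Theorems 5.2 and 5.3 show that the coupling acts only through the sum (2.3) over orders of arrival. Theorems 5.5 and 5.6 describe what remains when ergodicity, and then balance between the sensors, is removed.

The results are asymptotic in $\gamma$ for fixed $N$, and they use continuity of the paths. For deterministic change points and the unbounded drifts allowed in [13], Corollary 5.4 gives only an upper bound on $\mathcal V(\gamma)$.

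## Appendix

### Proof of Lemma 3.2

By (2.1), $e^{-u_j}$ is a continuous local martingale after $\tau_j$, and it tends to zero. Doob's maximal identity gives the exponential law.

The process $e^{-u_j(t)/2+a_*t/4}$ is a supermartingale after $\tau_j$, and $e^{u_j(t)/2+a_*t/4}$ is a supermartingale before $\tau_j$. The first fact and Markov's inequality give the last assertion of (1).

In the setting of (2), let $\Gamma_n$ be the supremum of $e^{u_j(\tau_j)-u_j(\tau_j+v)}$ over $n\le|v|\le n+1$ with $v\ge-r$. The oscillation of $u_j$ over a unit interval has uniformly bounded conditional exponential moments. Combining this with the two supermartingales gives
$$E\,\Gamma_n^{1/2}\le Ce^{-a_*n/4}.$$
The same bound holds for the forward suprema $\Gamma_n$ started at $\sigma$ in the setting of (1). There, restricting the supremum to $v\le K$ lowers it by at most $2\sum_{n\ge\lfloor K\rfloor}\Gamma_n^{1/2}$. This completes (1).

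For (2), let $\Lambda$ be the integral of $e^{u_j(\tau_j)-u_j(\tau_j+v)}$ over $v\in[0,1]$, and let $R_K$ be its integral over $\{|v|>K,\ v\ge-r\}$. Then $\Lambda^{-1}$ has bounded moments of every order, and $ER_K^{1/2}\le Ce^{-cK}$ for all $K\ge0$. Both variables in (2) lie between $\log\Lambda$ and $\log R_0$, which bounds their second moments. Their difference is at most
$$\log(1+R_K/\Lambda)\le4(R_K/\Lambda)^{1/4},$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Lemma 2.1

(1) Under $P_S$, the increments of $\omega$ over $[t-r,t]$ form a time-homogeneous strong Markov process. The drifts are bounded, so by Girsanov's theorem the state after time $r$ has a density $f$ with respect to Wiener measure satisfying $\int f^{-1}\le C$, whatever the initial state. For two such densities, Jensen's inequality gives $\int\min(f,f')\ge1/(2C)$. The process is therefore uniformly ergodic, which gives Assumption 2.

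Fix $K'\le K$. By Lemma 3.2(2), replacing $\xi_j(\tau_j;K,K)$ by $\xi_j(\tau_j;K',K')$ changes its conditional mean by at most $Ce^{-cK'}$. The mean of the latter variable given $\mathcal B_{\tau_j-K'}$ is a bounded function of the state at that time. Its mean given $\mathcal B_\sigma$ thus converges uniformly to a constant as $K\to\infty$. Letting $K'\to\infty$ gives Assumption 3.

(2) Writing $a_j=a_j(S)$, we have
$$e^N\Theta^+=\sum_\pi\prod_{k=1}^N\frac{a_{\pi_k}}{\sum_{i\in S_k}a_i}.$$
Each summand is the probability of drawing $\pi_N,\dots,\pi_1$ in that order, when sampling without replacement with weights $a_i$. The sum is therefore $1$.

(3) For a standard Brownian motion $B$, Dufresne's identity [3] states that $\int_0^\infty e^{\sqrt2B_s-s}ds$ has the law of $1/\mathcal E$, with $\mathcal E$ standard exponential; see also [12]. Applying it on each side of $\tau_j$, with independent copies $\mathcal E_1$ and $\mathcal E_2$, gives
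$$\eta_j(S)=E\log\frac{\mathcal E_1+\mathcal E_2}{a_j\mathcal E_1\mathcal E_2}=(1-C_E)+2C_E-\log a_j.$$
Thus $\kappa_j=e^{-C_E}\kappa_j^+$, and the claim follows from (2). ∎

### Proof of Lemma 4.1

Assumption 2 extends to finite stopping times by localization. Choose a block length $n_0$ for which the error in that assumption is at most $\varepsilon/4$.

The increments of $A_j$ over successive blocks, minus their conditional means, are bounded martingale differences. Within a block, $A_j$ varies by at most $a^*n_0$. The maximal Azuma–Hoeffding inequality thus gives the first bound in (1), with $\varepsilon/2$ in place of $\varepsilon$. The martingale part of $u_j$ has quadratic variation at most $2a^*n$ on the interval in question, so the exponential martingale inequality gives the second bound.

For (2), note that $A_i(T)$ differs by at most $a^*n_0$ from
$$\sum_{k\ge0}\mathbf 1_{\{kn_0<T\}}\,[A_i((k+1)n_0)-A_i(kn_0)].$$
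Taking expectations gives
$$|E_\infty A_i(T)-a_i(\emptyset)E_\infty T|\le\varepsilon E_\infty T+C_\varepsilon.$$
Compare this with its sum over $i$, and use $A(T)\ge Na_*T$. Since $\varepsilon$ is arbitrary, (2) follows. ∎

### Proof of Lemma 4.2

We work under $P_S$, conditionally on $\mathcal B_\sigma$, and write $\mu$, $\kappa$ and $I$ without indices.

Since $S\neq\emptyset$ and $Y\le b$ on $[0,T]$, Lemma 3.2(1) shows that $T-\sigma$ has $L^2$ norm at most $Cb$. Moreover,
$$L_j(\sigma+t)-L_j(\sigma)\le\sup_{v\le t}\,[u_j(\sigma)-u_j(\sigma+v)].\tag{A.1}$$
By (2.1) and Doob's inequality, $\mu(T)-\mu(\sigma)$ also has $L^2$ norm at most $Cb$. This uses only Assumption 1, and proves the last assertion.

Let $x=y_S(\sigma)$ and $\varepsilon\in(0,1)$. By Lemma 4.1(1) and (A.1), outside an event of probability $Ce^{-cb}$ we have, for all $t\le3b/I$,
$$y_S(\sigma+t)\ge x+It-\varepsilon b,\qquad\mu(\sigma+t)-\mu(\sigma)\le\kappa t+\varepsilon b.$$
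The exceptional event contributes $O(b^{n+1}e^{-cb/2})$, by the Cauchy–Schwarz inequality.

Outside it, $T-\sigma\le t^*:=(b-x+\varepsilon b)/I$. The integrand at time $\sigma+t$ is at most $f(t)=(b-x+\varepsilon b-It)^n/n!$, which is nonnegative and nonincreasing on $[0,t^*]$. Integration by parts then bounds the integral by
$$\kappa\int_0^{t^*}f(t)\,dt+\varepsilon b\,f(0)\le\frac{\kappa}{I}\,\varphi_{n+1}(x)+C\varepsilon b^{n+1}.$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎
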